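\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremp}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tol}{tol}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Random partitions attain the optimal worst-case tolerance\\ in Tverberg's theorem up to $o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $m\ge2$. Let $T(n,d,m)$ be the largest $t$ such that every set of $n$ points in $\R^d$ splits into $m$ classes whose convex hulls still share a point after any $t$ points are deleted. We prove that coloring the points independently, with color probabilities that depend only on $n$, $d$ and $m$, gives tolerance at least $T(n,d,m)-o(n)$ with high probability. This holds for every point set, uniformly in $d$, and for two classes fair coins suffice. The proof turns point sets that are hard for most colorings into point sets that are hard for all colorings. It also gives lower bounds on the number of points needed to guarantee tolerance $t$. As $t\to\infty$, this number is at least $(1-o(1))((mH_m-1)d+mt)$, where $H_m$ is the harmonic number, and for two classes it is at least $(1-o(1))(2d+2t+2\sqrt{2dt})$.
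\end{abstract}

\section{Introduction}

This paper compares two ways of splitting data into classes that overlap robustly: choosing the classes with full knowledge of the data, and choosing them at random. We start with the statistical motivation.

Consider covariates $x_1,\dots,x_n\in\R^d$ in general position, each with one of two labels. The maximum likelihood estimate (MLE) of logistic regression with an intercept exists exactly when the convex hulls of the two classes meet \cite{AA,Sil}. By Radon's lemma, some labeling has this property once $n\ge d+2$. By Cover's theorem \cite{Cover}, a random labeling needs about $2d$ points. So choosing the labels saves a factor of two.

Real data contain outliers, and one would like the overlap to survive their removal. Let $X=\{x_1,\dots,x_n\}\subset\R^d$ and let $y\in[m]^n$ be a coloring. Its \emph{tolerance} $\tol(X,y)$ is the largest $t$ such that the convex hulls of the $m$ color classes have a common point after any $t$ points are deleted. If they have no common point to begin with, we set $\tol(X,y)=-1$. The best tolerance that can be guaranteed, and the number of points needed to guarantee tolerance $t$, are
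\[
T(n,d,m)=\min_{|X|=n}\ \max_{y\in[m]^n}\tol(X,y),
\qquad
N(t,d,m)=\min\{n: T(n,d,m)\ge t\}.
\]
Determining these numbers is the problem of Tverberg with tolerance, which goes back to Larman \cite{Larman}.

De Loera and Hogan \cite{DH} paired the theorems of Radon and Tverberg, with and without tolerance, with stochastic versions in which the colors are random. They applied these versions to the existence of MLEs and, following Sober\'on \cite{Sob18}, proposed random coloring as an algorithm. Their pairing suggests a question: \emph{once a fraction of the data may be discarded, how much weaker is the stochastic theorem than the deterministic one?}

When $d=o(n)$, both tolerances are $n/m-o(n)$, which is simply the size of a class. The question is of interest when $d$ is proportional to $n$, as it is in Cover's theorem. There the geometry affects the leading term, and neither tolerance is known. We prove that the two are nevertheless asymptotically equal.

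\section*{Consequences of the geometric results}

Throughout, $m$ is fixed. For a probability vector $p$ on $[m]$, a \emph{random $p$-allocation} colors the points independently according to $p$. Our main result, Theorem~\ref{main}, says that for a suitable $p=p(n,d,m)$ a random $p$-allocation of any $n$ points in $\R^d$ has tolerance at least $T(n,d,m)-o(n)$ with high probability. In terms of sample size it reads as follows.

\begin{corollary}[Random allocation needs almost no extra points]\label{size}
Fix $m\ge2$ and $\eps,\gamma>0$. There are $t_0$ and $c>0$ such that, whenever $t\ge t_0$ and $t\ge\gamma d$, some probability vector $p=p(t,d,m)$ has the following property. For every set $X\subset\R^d$ of $n\ge(1+\eps)N(t,d,m)$ points, a random $p$-allocation of $X$ has tolerance at least $t$ with probability at least $1-e^{-cn}$.

For $m=2$ one can take $p=(1/2,1/2)$ and drop the hypothesis $t\ge\gamma d$.
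\end{corollary}

Table~\ref{tab} places this next to the earlier cases. For binary logistic regression, suppose the MLE must exist after any $t$ observations are removed. When $t$ is large, coin-flip labels need asymptotically the same worst-case sample size as the most favorable labels, in every dimension. The factor of two between Radon and Cover disappears. For $m$ classes in general position, the conclusion of Corollary~\ref{size} implies that all the one-vs-one MLEs survive $t$ deletions.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|l}
\textbf{Regime} & \textbf{Limiting ratio} & \textbf{Source}\\ \hline
$m=2$, $t=0$, $d\to\infty$ & $2$ & Radon, Cover \cite{Cover}\\
$d$ fixed, $t\to\infty$ & $1$ & Sober\'on \cite{Sob18}\\
$m=2$, $t\to\infty$, any $d$ & $1$ & Corollary~\ref{size}\\
$m\ge3$, $t\to\infty$, $t\ge\gamma d$, suitable $p$ & $1$ & Corollary~\ref{size}
\end{tabular}
\caption{The number of points needed by a random allocation, divided by the number needed by the best partition. Each is taken in the worst case over point sets.}
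\label{tab}
\end{table}

There is also an algorithmic reading. In the range of Corollary~\ref{size}, no method of finding tolerant partitions, whatever its running time, has an asymptotically better guarantee in terms of $t,d,m$ than one that never reads the coordinates. See \cite{MS} for algorithms with tolerance, and \cite{Forster,Exact} for recent algorithms without it.

These statements concern the worst point set. On a particular set, choosing the colors can help a great deal. For $2d$ points on the moment curve, the alternating two-coloring has tolerance about $d/2$, while a random two-coloring is separable with probability at least $1/2$.

Section~\ref{results} reviews earlier work and states the geometric theorems. Section~\ref{proofs} proves them.

\section{Geometric methods: deterministic and stochastic tolerance}\label{results}

Tverberg's theorem \cite{Tv} states that $N(0,d,m)=(m-1)(d+1)+1$. Larman \cite{Larman} proved $N(1,d,2)\le2d+3$, and both upper bounds are cases of the next result \cite{SS}.

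\begin{theoremp}[Sober\'on and Strausz, 2012]
$N(t,d,m)\le(t+1)(m-1)(d+1)+1$.
\end{theoremp}

In fixed dimension the problem is well understood. Garc\'ia-Col\'in, Raggi and Rold\'an-Pensado \cite{GRR} showed that $N(t,d,m)=mt+o(t)$. Lopez and Sober\'on \cite{LS} recently proved that the second term is $\Theta_{d,m}(t^{1/2-1/(2d)})$ for $d\ge2$.

Less is known when $d$ grows. Sober\'on \cite{Sob15} proved $N(t,d,m)\ge m(t+\lfloor d/2\rfloor+1)$. For two classes, Ram\'irez Alfons\'in \cite{RA} proved a lower bound of about $5d/3$ for $t=1$, and Garc\'ia-Col\'in and Larman \cite{GL} proved $N(t,d,2)\ge2d+t+1$ for $2\le t\le d/2$.

\subsection*{Prior stochastic theorems}

Write $u=(1/m,\dots,1/m)$. The symbols $\pr_p$ and $\E_p$ refer to a random $p$-allocation $y$. The two basic results are those of \cite{Cover} and \cite{Sob18}.

\begin{theoremp}[Cover, 1965]
If $m=2$ and $X$ consists of $n$ points in general position in $\R^d$, then $\pr_u(\tol(X,y)\ge0)=1-2^{1-n}\sum_{k=0}^{d}\binom{n-1}{k}$.
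\end{theoremp}

\begin{theoremp}[Sober\'on, 2018]
For any $n$ points in $\R^d$, we have $\pr_u(\tol(X,y)\ge t)\ge1-\eps$ provided that
\[
t+1\le\frac nm-\sqrt{\tfrac12\big[(d+1)(m-1)n\ln(nm)+n\ln(1/\eps)\big]}.
\]
\end{theoremp}

De Loera and Hogan \cite{DH} proved further bounds, with and without tolerance, chiefly for samples from balanced distributions. A stochastic theorem that holds for all point sets always implies a deterministic one, since an event of positive probability is nonempty. We prove a converse.

\subsection*{The new theorems}

For $\delta>0$, the fraction of outliers that a random $p$-allocation can be relied on to tolerate is
\begin{equation}\label{phidef}
\phi(p,\delta)=\lim_{\substack{n\to\infty\\ d/n\to\delta}}\ \frac1n\min_{X\subset\R^d,\,|X|=n}\E_p\tol(X,y).
\end{equation}
Put $\Phi_m(\delta)=\max_p\phi(p,\delta)$. Lemma~\ref{basic} shows that the limit and the maximum exist.

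\begin{theorem}[Deterministic and stochastic tolerance agree]\label{main}
Fix $m\ge2$.
\begin{enumerate}
\item If $n\to\infty$ and $d/n\to\delta\in(0,\infty)$, then $T(n,d,m)/n\to\Phi_m(\delta)$.
\item For every $\eps>0$ there is an $n_0$ such that, for all $n\ge n_0$ and all $d\ge1$, some probability vector $p=p(n,d,m)$ satisfies
\[
\pr_p\big(\tol(X,y)\ge T(n,d,m)-\eps n\big)\ge1-e^{-\eps^2n}
\]
for every set $X$ of $n$ points in $\R^d$.
\end{enumerate}
For $m=2$ we have $\Phi_2(\delta)=\phi(u,\delta)$, and one can take $p=u$.
\end{theorem}

For $m\ge3$ we do not know whether the uniform vector is always a best choice of $p$. We can show that it gives the optimal second-order term as $\delta\to0$.

\begin{theorem}[Uniform allocation]\label{uniform}
For $0<\delta\le1$ we have $0\le\Phi_m(\delta)-\phi(u,\delta)\le\frac12m^2\delta\ln(e/\delta)$. Moreover,
\[
\lim_{\delta\to0}\frac{1/m-\Phi_m(\delta)}{1/m-\phi(u,\delta)}=1.
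\]
\end{theorem}

By Theorem~\ref{main}, to bound $T$ from above it suffices to find point sets that defeat a \emph{typical} coloring. For two classes this leads to a solvable percolation model. Let $h$ be the binary entropy function, in bits, restricted to $[0,1/2]$.

\begin{theorem}[Radon with tolerance]\label{radon}
For $0<\delta\le1/2$,
\[
h^{-1}\big(1-h(\delta)\big)\le\Phi_2(\delta)\le\tfrac12-\sqrt{\delta(1-\delta)}.
\]
As $t\to\infty$, uniformly in $d$, we have $N(t,d,2)\ge(1-o(1))\big(2d+2t+2\sqrt{2dt}\big)$.
\end{theorem}

The lower bound on $\Phi_2$ is the usual counting bound. Together the two bounds give $\Phi_2(1/2-\eta)=\eta^{2+o(1)}$ as $\eta\to0$.

The error $o(n)$ in Theorem~\ref{main} hides what happens when $t$ is small compared with $d$. A variant of the construction shows that a bounded tolerance already raises the coefficient $m-1$ in Tverberg's theorem to at least about $m\ln m$. Let $H_m=1+1/2+\dots+1/m$.

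\begin{theorem}[The cost of bounded tolerance]\label{coupon}
For all $m\ge2$ and $\eps>0$ there is a constant $C$ such that, for all $d\ge1$ and $t\ge C$,
\[
N(t,d,m)\ge(mH_m-1-\eps)\,d+mt-C.
\]
\end{theorem}

For three classes the coefficient of $d$ thus rises from $2$ to at least $4.5-\eps$. Some lower bound on $t$ is necessary, by the theorem of Sober\'on and Strausz.

\medskip
\noindent\textbf{Remark:} We do not find a formula for $\Phi_m$, and the proof gives no explicit $n_0$. For $m\ge3$ and $t=o(d)$ we prove the lower bound of Theorem~\ref{coupon}, but not the conclusion of Corollary~\ref{size}.

\medskip
\noindent\textbf{Remark:} The main idea is easiest to see for two classes. Suppose a set of $\ell$ vectors can be separated with few errors under a typical labeling. Negating vectors produces $2^\ell$ versions of it, and on any given labeling the average version makes few errors. Offering all the versions at once would multiply the dimension by $2^\ell$. Instead we take a long row of blocks and let them share groups of coordinates, so that shifting the assignment of groups to blocks selects a version. The extra dimensions are then paid for once, rather than once per block.

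Several ingredients are borrowed. The separation of scales in Lemma~\ref{stair} is a block form of the union of oriented matroids \cite{LW}, whose rank-one case underlies the lower bounds in \cite{RA,GL}. Covering all inputs by translates of a typical set is familiar from Lautemann's argument \cite{Lau}. The choice of scale in Proposition~\ref{transfer} is the energy increment argument used in regularity lemmas for words \cite{APP}. The constant $mH_m-1$ is suggested by the Tverberg partitions of the stretched moment curve \cite{BLN}, and the particles in the proof of Theorem~\ref{coupon} form a discrete Hammersley process \cite{AD}.

\section{Proofs of the results}\label{proofs}

We first pass from convex hulls to linear maps. Let $W=\{w\in\R^m:\sum_jw_j=0\}$. A \emph{configuration} is a sequence $V=(v_1,\dots,v_n)$ of vectors in some $\R^D$. Its \emph{size} is $|V|=n$ and its \emph{rate} is $D/n$. Given $y\in[m]^n$, a linear map $f:\R^D\to W$ \emph{fits} the index $i$ if the coordinate $f(v_i)_{y_i}$ is positive. Let $\err_f(y)$ be the number of indices that $f$ does not fit, and let $\err(V,y)=\min_f\err_f(y)$.

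Three facts will be used without comment. Changing one color changes $\err(V,y)$ by at most one. If all the vectors equal $1\in\R^1$, then $\err(V,y)$ is the size of a smallest color class. If $V\oplus V'$ places two configurations in complementary coordinate subspaces, then $\err(V\oplus V',(y,y'))=\err(V,y)+\err(V',y')$.

For a point set $X\subset\R^d$, let $\hat X$ be the configuration of the vectors $(x_i,1)\in\R^{d+1}$.

\begin{lemma}\label{dict}
We have $\tol(X,y)=\err(\hat X,y)-1$. For every configuration $V$ in $\R^d$ there is a set $X\subset\R^d$ of $|V|$ points in general position such that $\tol(X,y)<\err(V,y)$ for all $y$.
\end{lemma}

\begin{proof}
The first statement is the standard duality behind Sarkaria's proof of Tverberg's theorem \cite{Sar}. For $I\subseteq[n]$, the hulls of the color classes within $I$ share a point exactly when there are numbers $\lambda_i\ge0$, $i\in I$, not all zero, for which $\sum_{i\in I,\,y_i=j}\lambda_i(x_i,1)$ does not depend on $j$. Equivalently, $\sum_{i\in I}\lambda_if(x_i,1)_{y_i}=0$ for every linear map $f$ into $W$. By Gordan's theorem, such numbers fail to exist exactly when some $f$ fits all of $I$.

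For the second statement, regard the vectors of $V$ as points and fix an optimal linear map for each $y$. Only finitely many strict inequalities are involved, and they survive a small perturbation of the points.
\end{proof}

\begin{lemma}\label{basic}
The limit \eqref{phidef} exists, and
\begin{equation}\label{inf}
\phi(p,\delta)=\inf\big\{\E_p\err(V,y)/|V| : V\text{ has rate at most }\delta\big\}.
\end{equation}
This function is continuous in $p$ and is at most $\min_jp_j$. The function $\Phi_m$ is convex and continuous on $(0,\infty)$. For $m=2$, we have $\Phi_2(\delta)=\phi(u,\delta)$.
\end{lemma}

\begin{proof}
Take \eqref{inf} as the definition for the moment. Coupling the colors gives $|\phi(p,\delta)-\phi(q,\delta)|\le\|p-q\|_1$, and a long sequence of equal vectors gives $\phi(p,\delta)\le\min_jp_j$. The direct sum of $|V'|$ copies of $V$ and $|V|$ copies of $V'$ shows that $\phi(p,\cdot)$ is midpoint convex. Being bounded, it is convex and continuous on $(0,\infty)$, and so is $\Phi_m$.

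By Lemma~\ref{dict}, every set of $n$ points in $\R^d$ satisfies
\begin{equation}\label{every}
\E_p\tol(X,y)+1\ge n\,\phi\big(p,(d+1)/n\big).
\end{equation}
Conversely, let $V$ have rate less than $\delta$, and let $d/n\to\delta$. For large $n$, the direct sum of $\lfloor n/|V|\rfloor$ copies of $V$, padded with fewer than $|V|$ zero vectors, is a configuration of size $n$ that fits in $\R^d$. By Lemma~\ref{dict}, the upper limit in \eqref{phidef} is at most $\E_p\err(V,y)/|V|$. Continuity in $\delta$ now shows that the two definitions agree.

If $m=2$, negating $v_i$ has the same effect as changing $y_i$. Negate each vector of $V$ independently with probability $1/2$, obtaining $V'$. The mean of $\E_p\err(V',y)$ is $\E_u\err(V,y)$, so $\phi(p,\delta)\le\phi(u,\delta)$.
\end{proof}

We also record two standard counting estimates. Put $\rho(\delta)=\sqrt{m\delta\ln(e/\delta)/2}$.

\begin{lemma}\label{count}
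Let $V$ have size $n$ and rate at most $\delta\le1$. For a fixed map $f$, let $a(f)=\E_u\err_f(y)$. Then
\begin{equation}\label{vc}
\E_u\max_f\big(a(f)-\err_f(y)\big)\le\rho(\delta)n,
\qquad\text{and consequently}\qquad
\phi(u,\delta)\ge\frac1m-\rho(\delta).
\end{equation}
If $m=2$ and $\delta,\tau\le1/2$, then
\begin{equation}\label{union}
\pr_u\big(\err(V,y)\le\tau n\big)\le2^{(h(\delta)+h(\tau)-1)n}.
\end{equation}
\end{lemma}

\begin{proof}
By the Sauer--Shelah lemma, each of the $m$ sets $\{i:f(v_i)_j>0\}$ takes at most $\sum_{k\le\delta n}\binom nk\le(e/\delta)^{\delta n}$ values as $f$ varies. So the maximum in \eqref{vc} is over at most $M=(e/\delta)^{m\delta n}$ random variables. Each is a centered sum of $n$ independent indicators, and Hoeffding's lemma bounds the expected maximum by $\sqrt{(n/2)\ln M}=\rho(\delta)n$. Every vector of $W$ has a nonpositive coordinate, so $a(f)\ge n/m$. This gives the bound on $\phi$.

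For $m=2$, if $\err_f(y)\le\tau n$ then the first color class differs from $\{i:f(v_i)_1>0\}$ in at most $\tau n$ places. There are at most $2^{h(\delta)n}$ such sets and at most $2^{h(\tau)n}$ choices of places.
\end{proof}

The next lemma is the basic construction. It has $G$ blocks of indices and $J$ groups of coordinates, and it lets us assign groups to blocks in any monotone way after seeing the coloring.

\begin{lemma}[Staircase]\label{stair}
Let $I_1,\dots,I_G$ partition $[n]$, and let vectors $v_i^j\in\R^D$ be given for $i\in[n]$ and $j\in[J]$. There is a configuration $U$ of size $n$ in $\R^{JD}$ with the following property. For every coloring $y$, every $B\subseteq[G]$, every nondecreasing $g:B\to[J]$ and all linear maps $f_1,\dots,f_J:\R^D\to W$, a single linear map on $\R^{JD}$ fits, in $U$, all the indices in
\[
F=\bigcup_{b\in B}\big\{i\in I_b: f_{g(b)}\big(v_i^{g(b)}\big)_{y_i}>0\big\}.
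\]
\end{lemma}

\begin{proof}
For $i\in I_b$, let the $i$th vector of $U$ be $(\Lambda^{bj}v_i^j)_{j\in[J]}$, where $\Lambda$ is large. Let $j_1<\dots<j_k$ be the values of $g$, and let $b_l$ be the largest $b$ with $g(b)=j_l$. Define
\[
c_1=0,\qquad c_{l+1}=c_l+\big(b_l+\tfrac12\big)(j_{l+1}-j_l),\qquad
f(z_1,\dots,z_J)=\sum_{l=1}^k\Lambda^{-c_l}f_{j_l}(z_{j_l}).
\]
At an index of $I_b$, the $l$th term carries the factor $\Lambda^{bj_l-c_l}$. From $l$ to $l+1$ the exponent changes by $(b-b_l-\frac12)(j_{l+1}-j_l)$, which is positive if $b>b_l$ and negative otherwise. For $b\in B$, the unique largest exponent is therefore the one with $j_l=g(b)$. Hence $f$ fits $F$ for all sufficiently large $\Lambda$.

Only finitely many pairs $(y,F)$ arise. Choose one instance of $B,g,f_1,\dots,f_J$ for each pair, and take $\Lambda$ large enough for all of them.
\end{proof}

When a coloring $y$ is cut into consecutive blocks of equal length, we write $y^b$ for its $b$th block.

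\begin{lemma}[Choice]\label{choice}
Let $V^1,\dots,V^K$ be configurations of size $\ell$ and rate at most $\delta$, and let $G\ge K/\eps$ be an integer. There is a configuration $U$ of size $G\ell$ and rate at most $(1+\eps)\delta$ such that, for all $y\in[m]^{G\ell}$,
\[
\err(U,y)\le\min_{k\in[K]}\ \sum_{b=1}^G\err(V^k,y^b).
\]
\end{lemma}

\begin{proof}
Place all the $V^k$ in $\R^D$ with $D=\lfloor\delta\ell\rfloor$. Apply Lemma~\ref{stair} with consecutive blocks of length $\ell$ and with $J=G+K-1$. Let $(v_i^j)_{i\in I_b}$ be $V^{j-b+1}$ when $j-b+1\in[K]$, and let these vectors be zero otherwise. Given $k$, take $B=[G]$ and $g(b)=b+k-1$. Since $g$ is injective, we can let $f_{g(b)}$ be an optimal map for $(V^k,y^b)$ for every $b$. The rate of $U$ is $JD/(G\ell)\le(1+\eps)\delta$.
\end{proof}

For two colors, applying Lemma~\ref{choice} to all the sign changes of one configuration would finish the argument. With more colors, a sign change no longer permutes the colors at an index, so we reorder the vectors instead. Reordering preserves the color frequencies, and these may vary from block to block. We handle this by also offering a choice of block length.

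\begin{proposition}[From typical colorings to all colorings]\label{transfer}
For all $\delta,\eps>0$ there is a configuration $U$ of rate at most $(1+\eps)^2\delta$ such that
\[
\err(U,y)\le(\Phi_m(\delta)+4\eps)\,|U|\qquad\text{for every coloring }y.
\]
\end{proposition}

\begin{proof}
Write $\Phi=\Phi_m(\delta)$, and let $\pi(z)$ be the vector of color frequencies of a coloring $z$.

\emph{Step 1: one block.} Let $Q$ be a finite $\eps$-net of the probability simplex in the norm $\|\cdot\|_1$. For each $q\in Q$, use \eqref{inf} to choose $V_q$ of rate at most $\delta$ with $\E_q\err(V_q,y)\le(\Phi+\eps)|V_q|$. Let $\ell_1\ge m/\eps^2$ be a common multiple of their sizes. For a multiple $\ell$ of $\ell_1$, let $V_{q,\ell}$ be the direct sum of copies of $V_q$ of total size $\ell$.

For $z\in[m]^\ell$, let $A(z)$ be the average of $\err(V,z)$ over the $\ell!$ reorderings $V$ of $V_{q,\ell}$. This depends on $z$ only through $\pi(z)$. Any $z'$ can be rearranged to differ from $z$ in at most $\ell\|\pi(z)-\pi(z')\|_1$ places, so
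\[
A(z)\le A(z')+\ell\,\|\pi(z)-\pi(z')\|_1.
\]
Average this over a random $q$-allocation $z'$. We have $\E_qA(z')=\E_q\err(V_{q,\ell},z')\le(\Phi+\eps)\ell$ and $\E_q\|\pi(z')-q\|_1\le\sqrt{m/\ell}\le\eps$. Thus, for every $z$,
\begin{equation}\label{one}
A(z)\le\ell\big(\Phi+2\eps+\|\pi(z)-q\|_1\big).
\end{equation}

\emph{Step 2: one scale.} Apply Lemma~\ref{choice} to the family of all reorderings of all the $V_{q,\ell}$, $q\in Q$. This gives a configuration $U_\ell$ of rate at most $(1+\eps)\delta$ whose size is a multiple of $\ell$. Given a coloring $y$ of $U_\ell$, pick $q\in Q$ within $\eps$ of $\pi(y)$. The minimum in Lemma~\ref{choice} is at most the average over the reorderings of this $V_{q,\ell}$. By \eqref{one},
\begin{equation}\label{two}
\err(U_\ell,y)\le(\Phi+3\eps)|U_\ell|+\ell\sum_b\|\pi(y^b)-\pi(y)\|_1.
\end{equation}

\emph{Step 3: many scales.} Fix an integer $S\ge m/\eps^2$. Define $\ell_{s+1}=|U_{\ell_s}|$ for $1\le s\le S$, and put $L=\ell_{S+1}$. Each $\ell_s$ divides the next. Let $V^s$ be the direct sum of $L/\ell_{s+1}$ copies of $U_{\ell_s}$. It has size $L$ and rate at most $(1+\eps)\delta$.

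Fix $z\in[m]^L$ and choose $i\in[L]$ uniformly at random. Let $\pi_s$ be the frequency vector of $z$ on the block of length $\ell_s$ that contains $i$. Summing \eqref{two} over the copies gives
\[
\err(V^s,z)\le L\big(\Phi+3\eps+\E\|\pi_s-\pi_{s+1}\|_1\big).
\]
The vector $\pi_{s+1}$ is the conditional expectation of $\pi_s$ given the block of length $\ell_{s+1}$ that contains $i$. Therefore
\[
\sum_{s=1}^S\E\|\pi_s-\pi_{s+1}\|_2^2=\sum_{s=1}^S\big(\E\|\pi_s\|_2^2-\E\|\pi_{s+1}\|_2^2\big)\le1.
\]
By the Cauchy--Schwarz inequality, the average over $s$ of $\E\|\pi_s-\pi_{s+1}\|_1$ is at most $\sqrt{m/S}\le\eps$. Hence
\[
\frac1S\sum_{s=1}^S\err(V^s,z)\le(\Phi+4\eps)L\qquad\text{for every }z\in[m]^L.
\]
Apply Lemma~\ref{choice} once more, now to $V^1,\dots,V^S$, and bound the minimum over $s$ by the average. The resulting configuration $U$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
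A maximum over colorings is at least an average, so \eqref{every} gives
\begin{equation}\label{lower}
T(n,d,m)+1\ge n\,\Phi_m\big((d+1)/n\big).
\end{equation}
Suppose $d/n\to\delta\in(0,\infty)$. Take $0<\delta'<\delta$ and $\eps>0$ with $(1+\eps)^2\delta'<\delta$, and let $U$ be given by Proposition~\ref{transfer} for $\delta'$. For large $n$, the direct sum of $\lfloor n/|U|\rfloor$ copies of $U$, padded with zero vectors to size $n$, fits in $\R^d$. By Lemma~\ref{dict},
\[
\limsup T(n,d,m)/n\le\Phi_m(\delta')+4\eps.
\]
Let $\eps\to0$ and then $\delta'\to\delta$. With \eqref{lower} and the continuity of $\Phi_m$, this proves part 1.

Next we claim that, as $n\to\infty$,
\begin{equation}\label{unif}
T(n,d,m)\le n\,\Phi_m\big((d+1)/n\big)+o(n)\qquad\text{uniformly in }d.
\end{equation}
It is enough to check this along sequences with $d/n\to\delta\in[0,\infty]$. For $0<\delta<\infty$ it is part 1. For $\delta=0$ it follows from \eqref{vc} and the trivial bound $T(n,d,m)<n/m$. For $\delta=\infty$, affinely independent points give $T(n,d,m)=-1$.

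Let $p$ maximize $\phi(\cdot,(d+1)/n)$. For $m=2$ we take $p=u$, as Lemma~\ref{basic} allows. By \eqref{every} and \eqref{unif}, every set $X$ of $n$ points in $\R^d$ satisfies
\begin{equation}\label{mean}
\E_p\tol(X,y)\ge T(n,d,m)-o(n),
\end{equation}
uniformly in $d$ and $X$. For large $n$ the error term is at most $\eps n/4$. One color affects the tolerance by at most one. So the bounded differences inequality \cite{McD} shows that the tolerance falls $3\eps n/4$ below its mean with probability at most $\exp(-9\eps^2n/8)$. This proves part 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{uniform}]
Write $\rho=\rho(\delta)$, and let $p$ maximize $\phi(\cdot,\delta)$. By Lemmas~\ref{basic} and~\ref{count}, we have $\min_jp_j\ge\Phi_m(\delta)\ge1/m-\rho$. So $p=(1-\theta)u+\theta q$ for some probability vector $q$, where $\theta=1-m\min_jp_j\le m\rho$.

Let $V$ have size $n$ and rate at most $\delta$. Let $y$ be a random $u$-allocation and let $f$ be an optimal map for it. Independently, choose a uniformly random permutation $\sigma$ of the colors. Obtain $y'$ from $y$ by redrawing each color, independently with probability $\theta$, from $\sigma q$. Given $\sigma$, the coloring $y'$ is a random $\sigma p$-allocation. Since $W$ is invariant under permutations of coordinates, $\E\err(V,y')=\E_p\err(V,\cdot)$.

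Given $y$, and averaging over $\sigma$, each redrawn color is uniform. Using \eqref{vc}, we obtain
\[
\E\err(V,y')\le\E\err_f(y')=(1-\theta)\,\E\err_f(y)+\theta\,\E a(f)\le\E_u\err(V,y)+\theta\rho n.
\]
Taking the infimum over $V$ gives $\Phi_m(\delta)\le\phi(u,\delta)+m\rho^2$, which is the first claim.

Now take $k=\lceil1/\delta\rceil$ equal vectors in $\R^1$. By the central limit theorem, the smallest class of a uniform allocation has mean size $k/m-\Theta(\sqrt k)$. So $1/m-\phi(u,\delta)=\Omega(\sqrt\delta)$ as $\delta\to0$. Since $\delta\ln(e/\delta)=o(\sqrt\delta)$, the second claim follows.
\end{proof}

For Theorem~\ref{coupon} we need blocks that usually make no errors at all.

\begin{lemma}\label{block}
Let $0<\kappa<mH_m-1$ and $\eta>0$. For all large $\ell$ there is a random configuration $V$ of size $\ell$ in dimension $D=\lfloor\ell/\kappa\rfloor$ such that $\pr(\err(V,z)>0)\le\eta$ for each fixed $z\in[m]^\ell$.
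\end{lemma}

\begin{proof}
Choose $D$ independent uniformly random orderings of $[\ell]$. Given $z$, put $R_0=[\ell]$. To obtain $R_k$, list $R_{k-1}$ according to the $k$th ordering and remove the longest initial segment that misses some color.

We first build $V$ from the orderings alone, so that $R_D=\emptyset$ implies $\err(V,z)=0$. The coordinates are chosen in the order $D,D-1,\dots,1$. Suppose that, for each $z$ with $R_D=\emptyset$, a linear map $f_z$ of coordinates $k+1,\dots,D$ fits all of $R_k$. This is vacuous for $k=D$. Give the index in position $a$ of the $k$th ordering the $k$th coordinate $\Lambda^{-a}$. If $R_{k-1}=R_k$, keep $f_z$. Otherwise let $a_0$ be the last position of an index in $R_{k-1}\setminus R_k$, and choose $w\in W$ positive on all the colors of these indices. This is possible because some color is missing. Add to $f_z$ the map $x\mapsto\Lambda^{a_0+1/2}x_kw$. As $\Lambda\to\infty$, the new term dominates on $R_{k-1}\setminus R_k$ and tends to zero on $R_k$. So for large $\Lambda$, and for all these $z$ at once, the new map fits $R_{k-1}$.

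It remains to show that $R_D=\emptyset$ with probability $1-o(1)$, uniformly in $z$. Let $C_p$ be the number of independent draws from $p$ needed to see every color. The coupon collector formula, and the concavity of $x\mapsto\ln(1-e^{-xs})$, give
\[
\E C_p=\int_0^\infty\Big(1-\prod_{j=1}^m\big(1-e^{-p_js}\big)\Big)\,ds\ \ge\ \E C_u=mH_m.
\]
Fix $\kappa<\kappa'<\kappa''<mH_m-1$. The sets $\{p:\E\min(C_p-1,L)>\kappa''\}$ are open, increase with $L$, and cover the simplex. By compactness, one of them is the whole simplex. Fix that $L$.

Drawing $L$ elements from a set of at least $M$ elements with or without replacement gives laws within $L^2/M$ in total variation. So there is an $M\ge L$ such that, whenever $|R_{k-1}|\ge M$, the variable $\min(|R_{k-1}\setminus R_k|,L)$ has conditional mean at least $\kappa'$. If $|R_{D-M}|\ge M$, then the first $D-M$ of these bounded variables have sum at most $\ell$, while their conditional means have sum at least $\kappa'(D-M)=(\kappa'/\kappa-o(1))\ell$. By Azuma's inequality this has probability $o(1)$. If $|R_{D-M}|<M$, then $R_D=\emptyset$, since every step removes at least one index from a nonempty set.
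\end{proof}

\begin{proof}[Proof of Theorem~\ref{coupon}]
Choose $0<\kappa<mH_m-1$ and $0<\eta\le1/2$ with $\kappa/(1+3\eta)\ge mH_m-1-\eps$. Fix $\ell$ and $D$ as in Lemma~\ref{block}. Let $G\ge1$. For each $b\in[G]$ and each integer $j\ge1$, take an independent copy $V^{b,j}$ of the random configuration of that lemma.

Fix $y\in[m]^{G\ell}$, and call the cell $(b,j)$ \emph{open} if $\err(V^{b,j},y^b)=0$. The cells are open independently, each with probability at least $1-\eta$. A \emph{chain} is a sequence of open cells that increases strictly in both coordinates. For an integer $s$ to be chosen, define particles $w_0,\dots,w_{s-1}$ by $w_k(0)=0$ and
\[
w_k(b)=\min\Big\{w_{k-1}(b-1),\ \min\{j>w_k(b-1):(b,j)\text{ is open}\}\Big\},
\]
where $w_{-1}=\infty$. By induction, each particle is nondecreasing in $b$, and $w_0(b)\ge\dots\ge w_{s-1}(b)$. Also by induction, there is a chain in $[b]\times[w_k(b)]$ that omits at most $k$ of the first $b$ blocks. Indeed, the first term of the minimum corresponds to omitting block $b$, and the second to extending a chain.

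Condition on the cells of the first $b-1$ blocks. The increment $w_k(b)-w_k(b-1)$ is determined by the cells $(b,j)$ with $w_k(b-1)<j\le w_{k-1}(b-1)$. These ranges are disjoint for different $k$, so the $s$ increments are independent. Each exceeds an integer $a\ge0$ with probability at most $\eta^a$. Therefore $\sum_kw_k(G)$ is stochastically dominated by a sum of $sG$ independent geometric variables of mean $1/(1-\eta)<1+3\eta$. Since $s\,w_{s-1}(G)\le\sum_kw_k(G)$, Chernoff's bound gives
\[
\pr\big(w_{s-1}(G)>(1+3\eta)G\big)\le e^{-csG},
\]
where $c>0$ depends only on $\eta$.

Choose $s>\ell\ln(m)/c$, which does not depend on $G$. There are $m^{\ell G}$ colorings, so some outcome of the $V^{b,j}$ has $w_{s-1}(G)\le J:=\lfloor(1+3\eta)G\rfloor$ for all of them. Apply Lemma~\ref{stair} to this outcome, with $B$ and $g$ given by the chain of the last particle. We obtain a configuration $U_G$ of size $G\ell$ and dimension at most $(1+3\eta)G\ell/\kappa$ such that $\err(U_G,y)\le s\ell$ for every $y$.

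Now let $d\ge1$ and $t\ge s\ell$. Put $G=\lfloor\kappa(d-1)/((1+3\eta)\ell)\rfloor$, and let $U_0$ be empty. The direct sum of $U_G$ with $m(t-s\ell)$ copies of $1\in\R^1$ fits in $\R^d$ and has $\err\le t$ under every coloring. By Lemma~\ref{dict},
\[
N(t,d,m)>G\ell+m(t-s\ell)\ge\frac{\kappa}{1+3\eta}(d-1)-\ell+mt-ms\ell.
\]
This is the required bound for a large enough constant $C$.
\end{proof}

The proof of Theorem~\ref{radon} uses the following case of a theorem on first-passage percolation \cite{Sep}.

\begin{theoremp}[Sepp\"al\"ainen, 1998]
Give the horizontal edges of $\Z^2$ independent weights, equal to $0$ or $1$ with probability $1/2$ each, and give the vertical edges weight $0$. For $a\ge b>0$, the least weight of an up-right path from the origin to $(\lfloor an\rfloor,\lfloor bn\rfloor)$, divided by $n$, converges in probability to $\frac12(\sqrt a-\sqrt b)^2$.
\end{theoremp}

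The least weight is monotone in each coordinate of the endpoint, so the limit is unchanged if the endpoint moves by a bounded amount.

\begin{proof}[Proof of Theorem~\ref{radon}]
The lower bound on $\Phi_2$ follows from \eqref{union}. For the upper bound, write the two colors as $\pm1$ and put $J=\lfloor\delta n\rfloor$. Apply Lemma~\ref{stair} with blocks of one index, with $D=1$, and with independent uniform signs $v_i^j$. Let $y$ be an independent uniform coloring. Then the products $\xi_{ij}=y_iv_i^j$ are independent uniform signs.

Let $c_i(j)$ be the minimum of $|\{k\le i:\xi_{k,g(k)}\ne s_{g(k)}\}|$ over nondecreasing maps $g:[i]\to[j]$ and signs $s_1,\dots,s_j$. Taking $f_j(x)=s_j(x,-x)$ in Lemma~\ref{stair} shows that $\err(U,y)\le c_n(J)$.

For each $i$ and $j$, select a minimizer for $c_{i-1}(j)$ using only the first $i-1$ rows of $\xi$. Let $\beta_{ij}$ be $1$ if its sign $s_j$ differs from $\xi_{ij}$, and $0$ otherwise. Revealing the rows in order shows that the $\beta_{ij}$ are independent fair bits. Extending a minimizer by $g(i)=j$ gives
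\[
c_i(j)\le c_{i-1}(j)+\beta_{ij},
\qquad
c_i(j)\le c_{i-1}(j-1)\quad(j\ge2),
\]
where in the second case we are free to set $s_j=\xi_{ij}$. Also $c_0(1)=0$. In the coordinates $(i-j+1,\,j-1)$, these are a horizontal step of weight $\beta_{ij}$ and a vertical step of weight zero. So $c_n(J)$ is at most the least weight of a path to $(n-J+1,J-1)$ in Sepp\"al\"ainen's model. By bounded convergence,
\[
\limsup_{n\to\infty}\frac{\E\,c_n(J)}{n}\le\tfrac12\big(\sqrt{1-\delta}-\sqrt\delta\big)^2=\tfrac12-\sqrt{\delta(1-\delta)}.
\]
Some choice of the signs $v_i^j$ does at least as well as the average. Lemma~\ref{basic} then gives the upper bound on $\Phi_2(\delta)=\phi(u,\delta)$.

For the last statement, let $t\to\infty$ and $n=N(t,d,2)$. Pass to a subsequence along which $d/n\to\delta$ and $t/n\to\tau$. Theorem~\ref{coupon} gives $\delta\le1/2$. If $\delta>0$, Theorem~\ref{main} and the bound just proved give $\sqrt{2\tau}\le\sqrt{1-\delta}-\sqrt\delta$. The same holds for $\delta=0$, since $\tau\le1/2$. Moving $\sqrt\delta$ to the left and squaring yields $2\delta+2\tau+2\sqrt{2\delta\tau}\le1$, as required.
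\end{proof}

\begin{proof}[Proof of Corollary~\ref{size}]
Write $N=N(t,d,m)$ and suppose $t\ge\gamma d$. Fix $\delta_0\le1$ with $\rho(\delta_0)\le1/(2m)$. By \eqref{vc} and \eqref{lower}, we have $T(k,d,m)\ge t$ whenever $k\ge\max\{(d+1)/\delta_0,\,2m(t+1)\}$. Hence $t\le N\le Kt$ for a constant $K=K(m,\gamma)$.

Let $p$ be the vector used in \eqref{mean} for $N$ points in $\R^d$. Every $N$-point subset $X'$ of $X$ then has $\E_p\err(\hat X',y)\ge(1-o(1))t$ as $t\to\infty$. Restricting an optimal map for $X$ to a random $N$-point subset keeps a fraction $N/n$ of its errors on average. Therefore $\E_p\err(\hat X,y)\ge(1-o(1))tn/N$. Since $n\ge(1+\eps)N$,
\[
\E_p\err(\hat X,y)-t\ge\frac{tn}{N}\Big(\frac{\eps}{1+\eps}-o(1)\Big)\ge\frac{\eps\,n}{2K(1+\eps)}
\]
for large $t$. The bounded differences inequality gives $\pr_p(\err(\hat X,y)\le t)\le e^{-cn}$, and Lemma~\ref{dict} proves the first statement. For $m=2$ the vector $p$ is uniform.

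It remains to treat $m=2$ and $t<\gamma d$, for one value of $\gamma$ that we may choose. Assume $\eps\le1$, put $\delta=1/(2+\eps/2)$, and choose $\gamma\in(0,1/2)$ with $h(\delta)+h(\gamma)<1$. For large $t$, Theorem~\ref{coupon} gives $N\ge(2-\eps/2)d$, so $n\ge(2+\eps)d$. Since $d>t/\gamma$ is also large, we have $d+1\le\delta n$ and $t\le\gamma n$. Now \eqref{union} bounds the probability of failure by $2^{(h(\delta)+h(\gamma)-1)n}$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AA} A. Albert and J. A. Anderson, On the existence of maximum likelihood estimates in logistic regression models, \emph{Biometrika} 71 (1984), 1--10.

\bibitem{AD} D. Aldous and P. Diaconis, Hammersley's interacting particle process and longest increasing subsequences, \emph{Probab. Theory Related Fields} 103 (1995), 199--213.

\bibitem{APP} M. Axenovich, Y. Person and S. Puzynina, A regularity lemma and twins in words, \emph{J. Combin. Theory Ser. A} 120 (2013), 733--743.

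\bibitem{BLN} B. Bukh, P.-S. Loh and G. Nivasch, Classifying unavoidable Tverberg partitions, \emph{J. Comput. Geom.} 8 (2017), 174--205.

\bibitem{Cover} T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, \emph{IEEE Trans. Electronic Computers} EC-14 (1965), 326--334.

\bibitem{DH} J. A. De Loera and T. A. Hogan, Stochastic Tverberg theorems and their applications in multi-class logistic regression, data separability, and centerpoints of data, arXiv:1907.09698 (2019).

\bibitem{GL} N. Garc\'ia-Col\'in and D. G. Larman, Projective equivalences of $k$-neighbourly polytopes, arXiv:1303.3675 (2013).

\bibitem{GRR} N. Garc\'ia-Col\'in, M. Raggi and E. Rold\'an-Pensado, A note on the tolerant Tverberg theorem, \emph{Discrete Comput. Geom.} 58 (2017), 746--754.

\bibitem{Larman} D. G. Larman, On sets projectively equivalent to the vertices of a convex polytope, \emph{Bull. London Math. Soc.} 4 (1972), 6--12.

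\bibitem{Lau} C. Lautemann, BPP and the polynomial hierarchy, \emph{Inform. Process. Lett.} 17 (1983), 215--217.

\bibitem{LW} J. Lawrence and L. Weinberg, Unions of oriented matroids, \emph{Linear Algebra Appl.} 41 (1981), 183--200.

\bibitem{LS} A. Lopez and P. Sober\'on, Discrepancy theory, Tverberg's theorem, and regression depth, arXiv:2609.24775 (2026).

\bibitem{McD} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics, 1989}, Cambridge University Press, 148--188.

\bibitem{MS} W. Mulzer and Y. Stein, Algorithms for tolerant Tverberg partitions, \emph{Internat. J. Comput. Geom. Appl.} 24 (2014), 261--273.

\bibitem{RA} J. L. Ram\'irez Alfons\'in, Lawrence oriented matroids and a problem of McMullen on projective equivalences of polytopes, \emph{European J. Combin.} 22 (2001), 723--731.

\bibitem{Sar} K. S. Sarkaria, Tverberg's theorem via number fields, \emph{Israel J. Math.} 79 (1992), 317--320.

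\bibitem{Sep} T. Sepp\"al\"ainen, Exact limiting shape for a simplified model of first-passage percolation on the plane, \emph{Ann. Probab.} 26 (1998), 1232--1250.

\bibitem{Sil} M. J. Silvapulle, On the existence of maximum likelihood estimators for the binomial response models, \emph{J. Roy. Statist. Soc. Ser. B} 43 (1981), 310--313.

\bibitem{Sob15} P. Sober\'on, Equal coefficients and tolerance in coloured Tverberg partitions, \emph{Combinatorica} 35 (2015), 235--252.

\bibitem{Sob18} P. Sober\'on, Robust Tverberg and colourful Carath\'eodory results via random choice, \emph{Combin. Probab. Comput.} 27 (2018), 427--440.

\bibitem{SS} P. Sober\'on and R. Strausz, A generalisation of Tverberg's theorem, \emph{Discrete Comput. Geom.} 47 (2012), 455--460.

\bibitem{Tv} H. Tverberg, A generalization of Radon's theorem, \emph{J. London Math. Soc.} 41 (1966), 123--128.

\bibitem{Forster} \emph{Centerpoints, Tverberg partitions and colorful choices via Forster decomposition}, preprint, arXiv:2612.19446 (2026).

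\bibitem{Exact} \emph{Exact Tverberg partitions and colorful Carath\'eodory in polynomial time}, preprint, arXiv:2612.17339 (2026).

\end{thebibliography}

\end{document}
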